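\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][\!]{\noindent {\em Proof #1. }}{\hfill $\blacksquare$ \vskip 3pt}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rp}{\mathbb R_{\geq 0}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\cD}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{Uniform output stability in adaptive control:\\ the role of controller regularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Adaptive controllers usually make the plant state converge without a uniform bound on the convergence time. We ask when a finite-dimensional, time-invariant controller can keep its own state bounded and provide a $\KL$ estimate on the plant state, with no residual term, for every value of the unknown parameters. We consider nonlinear plants with measured state whose parameter set is a countable union of compact sets, each admitting a smooth feedback that is exponentially stabilizing on bounded sets. The answer depends on the regularity of the controller. A second-order controller always exists, with a smooth feedback law and an update law having any prescribed modulus of continuity weaker than Lipschitz. A locally Lipschitz controller exists if the linearizations of the plant are bounded, and does not exist if they have arbitrarily fast instabilities, in a precise scaling sense. For constant parameters and input matrices of full column rank, a smooth controller with an equilibrium at the origin and exponential estimates exists if and only if one linear compensator stabilizes all the linearizations. We apply these results to triangular systems, to deadzone-adapted control, and to output feedback for linear plants of unknown order.

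\section{Introduction}

An adaptive controller is expected to drive the plant state to zero while its own state, made of gains or parameter estimates, merely stays bounded. Adaptive regulation is therefore an output stability problem \cite{SW99}, in which the output is the plant state. Convergence is normally deduced from a Lyapunov function that dissipates in terms of this output only. Such an argument gives no bound on the convergence time over bounded sets of initial states \cite{OCS20}. The plant may rest near the origin for an arbitrarily long time and then produce a burst of fixed size. A $\KL$ estimate on the plant state excludes this behavior.

Several works have sought such estimates without persistency of excitation. Karafyllis and Chaillet \cite{KC21} gave a Lyapunov condition for uniform output convergence. They used it to obtain a $\KL$ estimate for plants with matched uncertainty, on a bounded set of initial states and parameter errors chosen by the designer. Karafyllis, Aslanidis and Krstic \cite{KAK23} obtained global estimates with smooth time-invariant controllers for matched and strict-feedback systems; for unrestricted parameters, these estimates hold up to a residual set. Chaillet, Karafyllis and Wang \cite{CKW25} extended the conditions of \cite{KC21} to systems with inputs. They asked for which parameter values the Deadzone-Adapted Disturbance Suppression (DADS) scheme of \cite{KK25} is uniformly output stable, and found sufficient conditions that again restrict the parameter. This raises the question of whether such restrictions come from the particular designs or from the problem itself.

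Two other lines of work bear on this question. If uniformity is not requested, very little needs to be known about the plant. Nussbaum \cite{Nu83} dispensed with the control direction, M\aa rtensson \cite{Ma85} regulated all linear plants having a stabilizing compensator of given order, and Pomet \cite{Po92} treated nonlinear plants by searching through a countable family of feedback laws. If switching or resets are allowed, stability estimates are available for linear plants \cite{FB86,MD89} and for classes of linearly parameterized plants \cite{KK18}. These estimates do not concern time-invariant differential equations started from arbitrary controller states, which is the setting of \cite{KC21,KAK23,CKW25}.

The objective of this paper is to determine what can be achieved in that setting. We assume that the parameter set is covered by countably many compact sets, on each of which a smooth feedback is exponentially stabilizing on bounded sets of states. We need no parameter bound, excitation, linear parameterization or knowledge of the control direction.

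In Section \ref{sec-main}, we show that a second-order controller then always achieves an exact $\KL$ estimate with bounded states. It is locally Lipschitz except for one scalar function of its internal state, whose modulus of continuity can be as close to Lipschitz as desired. The search through a list of feedback laws is borrowed from \cite{Ma85,Po92}. The new ingredient is an update law that leaves its rest points faster than any exponential, and hence before a small plant state has had time to grow. Non-Lipschitz terms also appear in adaptive finite-time control \cite{HWC06}, where they give the feedback an infinite gain at the origin. Here the feedback law is smooth and its gain stays bounded along solutions.

In Section \ref{sec-lip}, we show that this loss of regularity cannot be avoided in general. If the linearized plant has arbitrarily fast instabilities, then no locally Lipschitz controller, of any order, solves the problem. On the other hand, such a controller exists if the linearizations are bounded. In Section \ref{sec-smooth}, we consider smooth controllers, for constant parameters and input matrices of full column rank. We show that exponential estimates are achievable exactly when the linearizations are simultaneously stabilizable. In Section \ref{sec-app}, we apply these results to triangular systems and to the example of \cite{CKW25}, and we prove a $\KL$ version of M\aa rtensson's theorem.

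\vspace{3mm}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $s^+:=\max\{s,0\}$ and $s^-:=(-s)^+$. Smooth means $C^\infty$, and $Dk$ is the Jacobian matrix of $k$. A continuous function $\beta:\Rp^2\to\Rp$ is of class $\KL$ if it is increasing and zero at zero in its first argument, and decreases to zero in its second one. A \emph{modulus weaker than Lipschitz} is a continuous, concave, non-decreasing function $\omega:\Rp\to\Rp$ with $\omega(0)=0$ and $\omega(s)/s\to+\infty$ as $s\to0^+$. Differential inequalities along solutions are meant almost everywhere.

\section{Uniform adaptive regulation}\label{sec-main}

Consider the plant
\begin{equation}\label{plant}
\dot x=f(x,u,\theta),\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
where the unknown parameter $\theta$ takes values in a set $\Theta\subseteq\R^p$. We assume that $f$, $\partial f/\partial x$ and $\partial f/\partial u$ are continuous and that $f(0,0,\theta)=0$ for all $\theta\in\Theta$. We let
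\[
A(\theta):=\frac{\partial f}{\partial x}(0,0,\theta),\qquad B(\theta):=\frac{\partial f}{\partial u}(0,0,\theta).
\]
Constant and time-varying parameters are treated together. Given compact sets $D_j\subseteq\Theta$, the symbol $\cD_j$ denotes either the set of constant signals with values in $D_j$ (\emph{constant parameters}) or the set of all measurable signals with values in $D_j$ (\emph{time-varying parameters}). Unless stated otherwise, the results hold for both choices.

\begin{assumption}[Countably many stabilizers]\label{ass}
There exist non-empty compact sets $D_1,D_2,\dots$ with union $\Theta$ and smooth maps $k_j:\R^n\to\R^m$ with $k_j(0)=0$ for which the following holds. For every $j\geq1$ and $R>0$, there exist $C\geq1$ and $\lambda>0$ such that the solutions of $\dot x=f(x,k_j(x),\theta)$ with $|x(0)|\leq R$ and $\theta\in\cD_j$ satisfy
\begin{equation}\label{expo}
|x(t)|\leq Ce^{-\lambda t}|x(0)|,\quad\forall t\geq0.
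\end{equation}
\end{assumption}

Thus the plant could be stabilized if the index $j$ were known. For constant parameters, a compactness argument gives \eqref{expo} as soon as, for each $\theta\in D_j$, the feedback $k_j$ is globally asymptotically stabilizing with a Hurwitz linearization. The sets $D_j$ need not be nested. For instance, the assumption holds for the family of all stabilizable linear plants of given dimensions, since a stabilizing gain and its quadratic Lyapunov function remain valid for nearby plants.

We look for a controller of the form
\begin{equation}\label{ctrl}
\dot\xi=g(x,\xi),\qquad u=k(x,\xi),\qquad \xi\in\R^q,
\end{equation}
where the feedback law $k$ and the update law $g$ are continuous.

\begin{definition}[Uniform regulator]\label{def-reg}
The controller \eqref{ctrl} is a \emph{uniform regulator} if $g(0,0)=0$, $k(0,0)=0$ and, for every $j\geq1$, there exist $\beta_j\in\KL$ and a non-decreasing function $\gamma_j:\Rp\to\Rp$ with the following property. For all $\theta\in\cD_j$ and all $(x_0,\xi_0)\in\R^{n+q}$, the closed loop \eqref{plant}, \eqref{ctrl} has a unique solution, which is defined on $\Rp$ and satisfies
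\begin{equation}\label{goal}
|x(t)|\leq\beta_j(|(x_0,\xi_0)|,t),\qquad |\xi(t)|\leq\gamma_j(|(x_0,\xi_0)|),\qquad\forall t\geq0.
\end{equation}
\end{definition}

The controller does not depend on $j$. For time-varying parameters, the first estimate in \eqref{goal} is the uniform robust global asymptotic output stability studied in \cite{CKW25}, with output $x$ and disturbance set $D_j$. It implies that $x$ \emph{converges uniformly}: for all $\varepsilon,R>0$ there is $T$ such that $|x(t)|\leq\varepsilon$ whenever $t\geq T$, $|(x_0,\xi_0)|\leq R$ and $\theta\in\cD_j$. Conversely, uniform convergence gives a $\KL$ estimate if $\sup_{t\geq0}|x(t)|$ is bounded on bounded sets of initial states and tends to zero with the initial state, both uniformly in $\theta\in\cD_j$. This is a standard fact on comparison functions; see \cite[Lemma 15]{AS99} and \cite[Proposition 1]{CKW25}.

\subsection{An update law based on output dissipation}

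Our update law has two scalar states. The state $w$ is a slowly fading memory of the peaks of a measured signal $v\geq0$, and the state $z$ selects the feedback:
\begin{equation}\label{sup}
\begin{aligned}
\dot w&=(v-w)^+-w|w|,\\
\dot z&=\psi(z)+w^+(v-w)^++\Gamma.
\end{aligned}
\end{equation}
The term $\Gamma\geq0$ will act only far from the origin. The function $\psi:\R\to\Rp$ vanishes exactly at the integers and has, locally, a multiple of $s\ln(e/s)$ as a modulus of continuity. By Osgood's uniqueness criterion, solutions of $\dot z=\psi(z)$ cannot cross an integer. Hence, when $\Gamma=0$, the state $z$ passes an integer only if $v$ exceeds its memory.

\begin{lemma}[Properties of the update law]\label{lem-sup}
Let $v$ and $\Gamma$ be continuous non-negative signals, and let $(w,z)$ solve \eqref{sup}.
\begin{itemize}
\item[$i)$] The function $z$ is non-decreasing, $w^-(t)\leq e^{-(t-s)}w^-(s)$ for $t\geq s$, and
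\begin{equation}\label{diss}
\frac{d}{dt}\Big(\frac12(w^+)^2-z\Big)\leq-(w^+)^3.
\end{equation}
Moreover, on any compact interval $J$ of length at most one,
\begin{equation}\label{avg}
\int_Jv(t)\,dt\leq3W+W^2,\qquad W:=\max_J|w|.
\end{equation}
\item[$ii)$] Let $M,C,\lambda>0$ and $\rho\geq1$. Suppose that $\Gamma=0$, $\psi(z)\leq M$ and $v\leq\rho$ on $[t_0,t_1]$, and that
\begin{equation}\label{decay}
v(t)\leq Ce^{-\lambda(t-s)}\int_s^{s+1}v(\tau)\,d\tau\qquad\text{whenever } t_0\leq s,\ \ s+1\leq t\leq t_1.
\end{equation}
Let $T\geq1$ be such that $5\rho Ce^{-\lambda t}(1+t)\leq1$ for all $t\geq T$. Then
\begin{equation}\label{advance}
z(t_1)-z(t_0)\leq2+T(M+\rho^2).
\end{equation}
\item[$iii)$] Suppose that $(w,z)$ is defined and bounded on $(-\infty,0]$. Then $z(t)$ tends to an integer $z_*$ as $t\to-\infty$. If $\kappa>0$ is such that $\psi(z_*+s)\geq\kappa s$ for all small $s\geq0$, then
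\[
\int_{t-1}^tv(\tau)\,d\tau=O(e^{\kappa t/2})\quad\text{as }t\to-\infty.
\]
\end{itemize}
\end{lemma}

Item $ii)$ says that an exponentially decaying signal moves $z$ by a bounded amount, whatever the initial value of $w$. Note that \eqref{decay} holds with $C=C'e^\lambda$ if $v(t)\leq C'e^{-\lambda(t-s)}v(s)$ for all $s\leq t$ in $[t_0,t_1]$. Item $iii)$ will be used to exclude late bursts.

\vspace{3mm}
\begin{proof}
$i)$ Clearly $\dot z\geq0$. When $w\leq0$ we have $\dot w\geq-w$, which gives the bound on $w^-$. Inequality \eqref{diss} follows from
\[
w^+\dot w=w^+(v-w)^+-(w^+)^3\leq\dot z-(w^+)^3.
\]
Finally, $v\leq(v-w)^++w=\dot w+w|w|+w$, and integration gives \eqref{avg}.

$ii)$ We claim that, within $[t_0,t_1]$, the term $w^+(v-w)^+$ vanishes outside an interval of length $T$. It vanishes as long as $w<0$. Let $s$ be the first time in $[t_0,t_1]$ at which $w\geq0$. If there is no such time, or if $s+T\geq t_1$, the claim holds. Otherwise, $w\geq0$ from time $s$ on. Let
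\[
b:=\int_s^{s+1}v(\tau)\,d\tau,\qquad \eta:=\frac{b}{5\rho}\leq1.
\]
The maximum $W$ of $w$ on $[s,s+1]$ is at least $\eta$, since $W<\eta$ and \eqref{avg} would give $b\leq4W<4\eta\leq b$. As $\dot w\geq-w^2$, it follows that
\[
w(t)\geq\frac{\eta}{1+t-s}\geq Ce^{-\lambda(t-s)}b\geq v(t),\quad\forall t\in[s+T,t_1].
\]
This proves the claim. On the exceptional interval we have $\dot z\leq M+\rho^2$. Before and after it we have $\dot z=\psi(z)$, so $z$ increases by at most one on each side. This gives \eqref{advance}.

$iii)$ The limit $z_*$ exists by monotonicity. If $\psi(z_*)>0$, then $\dot z$ is bounded below by a positive constant near $-\infty$, which contradicts boundedness. Thus $z_*\in\Z$. Letting $s\to-\infty$ in $i)$ shows that $w\geq0$. By \eqref{diss}, $w^3$ is integrable on $(-\infty,0]$, so $w$ tends to zero along a sequence of times going to $-\infty$. Since $z-w^2/2$ is non-decreasing, we obtain
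\begin{equation}\label{wz}
\tfrac12w(t)^2\leq z(t)-z_*,\quad\forall t\leq0.
\end{equation}
Near $-\infty$ we also have $\dot z\geq\psi(z)\geq\kappa(z-z_*)$, so $e^{-\kappa t}(z(t)-z_*)$ is non-decreasing there. Hence $z(t)-z_*=O(e^{\kappa t})$. Then $w(t)=O(e^{\kappa t/2})$ by \eqref{wz}, and \eqref{avg} concludes the proof.
\end{proof}

\subsection{Almost Lipschitz regulators}

\begin{theorem}[Existence of a uniform regulator]\label{thm-main}
Let Assumption \ref{ass} hold and let $\omega$ be a modulus weaker than Lipschitz. Define
\begin{equation}\label{psi}
\psi(z):=\omega_0(\dist(z,\Z)),\qquad\omega_0(s):=\min\{\omega(s),s\ln(e/s)\},\qquad\omega_0(0):=0.
\end{equation}
Then there exist smooth functions $k:\R^n\times\R\to\R^m$ and $\Gamma:\R^n\times\R\to\Rp$ such that
\begin{equation}\label{reg}
\begin{aligned}
u&=k(x,z),\\
\dot w&=(|x|-w)^+-w|w|,\\
\dot z&=\psi(z)+w^+(|x|-w)^++\Gamma(x,z)
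\end{aligned}
\end{equation}
is a uniform regulator, with state $\xi=(w,z)\in\R^2$.
\end{theorem}

The only term of \eqref{reg} that is not locally Lipschitz is $\psi(z)$, and it does not involve the measurement. The function $\omega_0$ is concave and non-decreasing on $[0,1/2]$, so $\psi\leq1$ and both $\omega$ and $s\ln(e/s)$ are moduli of continuity of $\psi$ near zero. In particular, the closed loop has unique solutions by Osgood's criterion.

The regulator tries the feedback laws $k_j$ one after another. We first fix some notation for this search, which is also used in Sections \ref{sec-lip} and \ref{sec-smooth}. Let $(j_i)_{i\in\Z}$ be a sequence of positive integers that takes every positive value infinitely often, with $j_i=1$ for $i\leq1$. Set $\rho_i:=1$ for $i\leq0$ and, recursively for $i\geq1$,
\[
R_i:=\rho_{i-1}+2,\qquad\rho_i:=C_iR_i,
\]
where $C_i\geq1$ is the constant in \eqref{expo} for $j=j_i$ and $R=R_i$. A \emph{schedule} is a strictly increasing sequence of integers $(a_i)_{i\in\Z}$ with $a_i=i$ for $i\leq1$. We write $I_i:=[a_i,a_{i+1}]$. The next lemma limits the growth of $x$ while wrong feedback laws are being tried.

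\begin{lemma}[Growth during the search]\label{lem-guard}
Given a schedule and a smooth map $k:\R^n\times\R\to\R^m$, there exists a smooth function $\Gamma:\R^n\times\R\to\Rp$ with the following properties.
\begin{itemize}
\item[$i)$] $\Gamma(x,z)=0$ if $|x|\leq1$, and also if $|x|\leq\rho_i$ and $z\in[a_i+1,a_{i+1}]$ for some $i\geq1$.
\item[$ii)$] For all $j\geq1$ and $R>0$ there exists $i_0\geq1$ such that, if
\[
\dot x=f(x,k(x,z),\theta),\qquad\dot z\geq\Gamma(x,z),\qquad|x(0)|,|z(0)|\leq R,\qquad\theta\in\cD_j,
\]
then $|x(t)|\leq R_i$ whenever $i\geq i_0$ and $z(t)\leq a_i$.
\end{itemize}
\end{lemma}

\begin{proof}
The set described in $i)$ is closed. Since $(\rho_i)$ is non-decreasing, it is disjoint from the closed set $\bigcup_i\{|x|\geq\rho_i+1\}\times I_i$. A partition of unity therefore gives a smooth $\Gamma\geq0$ that satisfies $i)$ and
\[
\Gamma(x,z)\geq(a_{i+1}-a_i)\max\{|f(x,k(x,z),\theta)|:\theta\in D_l,\ l\leq|x|\}
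\]
whenever $z\in I_i$ and $|x|\geq\rho_i+1$, because this lower bound is locally bounded.

Consider a solution as in $ii)$. While $z\in I_i$, the derivative of $\max\{|x|,j,\rho_i+1\}$ is at most $\dot z/(a_{i+1}-a_i)$. This quantity thus increases by at most one while $z$ crosses $I_i$. Let $r_i$ be the supremum of $\max\{|x(t)|,j\}$ over $t=0$ and all $t$ with $z(t)\leq a_i$. Then $r_i\leq R+j$ for $i<-R$, and
\[
r_{i+1}\leq\max\{r_i,\rho_i+1\}+1,\quad\forall i\in\Z.
\]
In particular, $r_1$ is bounded in terms of $j$ and $R$. For $i\geq1$ we have $R_{i+1}=\rho_i+2\geq R_i+2$, so that
\[
(r_{i+1}-R_{i+1})^+\leq(r_i-R_i-1)^+.
\]
Hence $r_i\leq R_i$ for all $i\geq1+r_1$.
\end{proof}

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-main}]

\noindent\underline{Step 1: design.} For $i\geq1$, let $C_i'$ and $\lambda_i'$ be the constants in \eqref{expo} for $j=j_i$ and $R=\rho_i$. Let $\ell_i$ be the right-hand side of \eqref{advance} for
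\[
M=1,\qquad\rho=\rho_i,\qquad C=C_i'e^{\lambda_i'},\qquad\lambda=\lambda_i'.
\]
Choose a schedule with $a_{i+1}>a_i+2+\ell_i$ for $i\geq1$. Set $k(x,z):=k_1(x)$ for $z\leq1$, and $k(x,z):=k_{j_i}(x)$ for $z\in[a_i,a_{i+1}-1]$, $i\geq1$. On $[a_{i+1}-1,a_{i+1}]$, join $k_{j_i}$ smoothly to $k_{j_{i+1}}$ by a convex combination with weights depending on $z$. Then $k(0,z)=0$ for all $z$. Finally, take $\Gamma$ from Lemma \ref{lem-guard}. The origin is an equilibrium of the closed loop.

\vspace{2mm}
\noindent\underline{Step 2: boundedness.} Fix $j$ and $R$, and consider the maximal solutions with $\theta\in\cD_j$ and $|(x_0,\xi_0)|\leq R$. Pick $i\geq i_0$ with $a_i>R$ and $j_i=j$. We claim that $z$ never reaches $a_{i+1}-1$.

Suppose that it does. When $z=a_i$, Lemma \ref{lem-guard} gives $|x|\leq R_i$. While $z\in[a_i,a_{i+1}-1]$ the feedback is $k_j$, so $|x|\leq\rho_i$. Since $\cD_j$ is shift invariant, we also have
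\[
|x(t)|\leq C_i'e^{-\lambda_i'(t-s)}|x(s)|
\]
for all $s\leq t$ in this period. While $z\in[a_i+1,a_{i+1}-1]$, we have in addition $\Gamma=0$. Lemma \ref{lem-sup}-$ii)$ with $v=|x|$ then gives $a_{i+1}-a_i-2\leq\ell_i$, which contradicts the choice of the schedule.

Consequently, $-R\leq z<a_{i+1}$ and $|x|\leq R_{i+1}$. Lemma \ref{lem-sup}-$i)$ then bounds $w$. All these solutions thus exist on $\Rp$ and stay in a compact set that depends only on $j$ and $R$. This gives the second estimate in \eqref{goal}. Since $f(0,k(0,z),\theta)=0$, there is also a constant $L$, depending only on $j$ and $R$, such that
\begin{equation}\label{lin}
|\dot x|\leq L|x|.
\end{equation}

\vspace{2mm}
\noindent\underline{Step 3: uniformity.} Suppose that $x$ does not converge uniformly. Then, for some $j$, $R$ and $\varepsilon>0$, there are solutions as in Step 2 and times $t_\nu\to+\infty$ with $|x_\nu(t_\nu)|\geq\varepsilon$. The shifted solutions $(x_\nu,w_\nu,z_\nu)(t_\nu+\cdot)$ are uniformly bounded and uniformly Lipschitz in time. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a bounded function $(x,w,z)$ on $(-\infty,0]$.

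The equations for $w$ and $z$ do not involve $\theta$, so the limit satisfies \eqref{sup} with $v=|x|$ and $\Gamma=\Gamma(x,z)$. Passing to the limit in the integrated form of \eqref{lin} gives
\begin{equation}\label{lower}
|x(t)|\geq\varepsilon e^{Lt},\quad\forall t\leq0.
\end{equation}
On the other hand, $\omega_0(s)/s\to+\infty$ as $s\to0^+$, so Lemma \ref{lem-sup}-$iii)$ applies with every $\kappa>0$. Any $\kappa>2L$ contradicts \eqref{lower}. Hence $x$ converges uniformly.

It remains to check stability. Given $\varepsilon>0$, let $T$ be the uniform convergence time for $R=1$. If $|(x_0,\xi_0)|\leq\min\{1,\varepsilon e^{-LT}\}$, then $|x(t)|\leq\varepsilon$ on $[0,T]$ by \eqref{lin}, and hence for all $t\geq0$. The $\KL$ estimate follows.
\end{proof}

\section{Lipschitz regulators}\label{sec-lip}

The proof above compares two rates: the rate at which $z$ leaves a rest point, and the rate at which $x$ leaves the origin. For a Lipschitz controller the first rate is finite. We now show that no design can compensate for this when the second rate is unbounded in the following sense.

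\begin{definition}[Arbitrarily fast instabilities]\label{def-fast}
The plant \eqref{plant} has \emph{arbitrarily fast instabilities} if there exist parameters $\theta_\nu\in\Theta$, numbers $\lambda_\nu\to+\infty$ and invertible matrices $S_\nu$ such that the sequences $S_\nu$ and $S_\nu^{-1}B(\theta_\nu)$ are bounded and
\[
A_\nu:=\lambda_\nu^{-1}S_\nu^{-1}A(\theta_\nu)S_\nu
\]
converges to a matrix $A_\infty$ that has an eigenvalue with positive real part.
\end{definition}

The simplest instance is $\dot x=\theta x+u$ with $\theta\in\R$. The matrices $S_\nu$ serve to treat instabilities created through a chain of integrators, as in $\ddot y=\theta y+u$.

\begin{theorem}[Obstruction for Lipschitz controllers]\label{thm-no}
Suppose that the plant has arbitrarily fast instabilities. Consider a controller \eqref{ctrl} of any order, with $g$ and $k$ locally Lipschitz. Assume that, for some constant parameter, some closed-loop solution is bounded and satisfies $(x(t),u(t))\to0$. Then there is a constant $\theta\in\Theta$ for which $x$ does not converge uniformly. In particular, no locally Lipschitz uniform regulator exists.
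\end{theorem}

This statement does not use Assumption \ref{ass}, and it does not require the closed loop to have an equilibrium. The underlying reason is that a plant at rest carries no information about $\theta$. A motion of the controller that keeps one plant at rest therefore does so for all plants, including those that are too unstable for it. The proof uses a Chetaev function.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-no}]
The $\omega$-limit set of the given solution is non-empty, compact and invariant, and $x=0$ and $k(x,\xi)=0$ on it. Hence there is a bounded solution $\xi^*$ of $\dot\xi=g(0,\xi)$ with $k(0,\xi^*(t))=0$ for all $t\geq0$. For any parameter and any closed-loop solution, let $\tilde\xi:=\xi-\xi^*$. There is a constant $L$, independent of the parameter, such that
\begin{equation}\label{lipc}
|u|+|\dot{\tilde\xi}|\leq L(|x|+|\tilde\xi|)\quad\text{whenever }|x|,|\tilde\xi|\leq1.
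\end{equation}
Pick $\mu\in(0,1/2)$ such that $A_\infty-\mu I$ has no eigenvalue on the imaginary axis and at least one to its right. Solving Lyapunov equations on its stable and unstable subspaces gives a symmetric matrix $P$, with at least one positive eigenvalue, such that
\[
2\zeta^\top PA_\infty\zeta\geq2\mu\,\zeta^\top P\zeta+2|\zeta|^2,\quad\forall\zeta\in\R^n.
\]
For large $\nu$, the same holds with $A_\nu$ in place of $A_\infty$ and $|\zeta|^2$ in place of $2|\zeta|^2$. Take $\theta=\theta_\nu$ and set
\[
\zeta:=S_\nu^{-1}x,\qquad Q:=\zeta^\top P\zeta-|\tilde\xi|^2,\qquad N:=|(\zeta,\tilde\xi)|.
\]
For fixed $\nu$ and as $N\to0$, uniformly in time,
\[
\dot\zeta=\lambda_\nu A_\nu\zeta+S_\nu^{-1}B(\theta_\nu)u+o(N).
\]
By \eqref{lipc} and the boundedness of $S_\nu$ and $S_\nu^{-1}B(\theta_\nu)$, there is a constant $c$, independent of $\nu$, such that
\begin{align*}
\dot Q&\geq\lambda_\nu\big(2\mu\,\zeta^\top P\zeta+|\zeta|^2\big)-cN^2-o(N^2)\\
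&\geq2\mu\lambda_\nu Q+(2\mu\lambda_\nu-c)N^2-o(N^2).
\end{align*}
Fix a large $\nu$ with $2\mu\lambda_\nu>c$. Then $\dot Q\geq2\mu\lambda_\nu Q$ as long as $N\leq r$, for some small $r>0$.

Choose $\tilde\xi(0)=0$ and an arbitrarily small $\zeta(0)$ with $Q(0)>0$. Since $Q$ grows exponentially, the solution reaches $N=r$, with $Q>0$. At that time $r^2\leq(1+|P|)|\zeta|^2$, so $|x|$ is at least a positive constant independent of $\zeta(0)$. By Gr\"onwall's lemma, this time tends to infinity as $\zeta(0)\to0$. Thus $x$ does not converge uniformly. The last assertion follows because the zero solution of a uniform regulator meets the assumption of the theorem.
\end{proof}

\vspace{3mm}
When the rate of instability at the origin has a known bound, the construction of Section \ref{sec-main} can be made Lipschitz.

\begin{theorem}[Condition for a Lipschitz regulator]\label{thm-lip}
Let Assumption \ref{ass} hold, and suppose that there exists $\Lambda\geq0$ such that
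\begin{equation}\label{bdd}
x^\top A(\theta)x\leq\Lambda|x|^2,\qquad|B(\theta)|\leq\Lambda,\qquad\forall x\in\R^n,\ \theta\in\Theta.
\end{equation}
Then there exists a uniform regulator of the form \eqref{reg} with $k$ and $\Gamma$ smooth and $\psi$ locally Lipschitz.
\end{theorem}

Condition \eqref{bdd} concerns the linearizations only, and it holds whenever $\Theta$ is compact. For $n=1$ and bounded $B$, Theorems \ref{thm-no} and \ref{thm-lip} give an exact criterion: under Assumption \ref{ass}, a locally Lipschitz uniform regulator exists if and only if $\sup_{\theta\in\Theta}A(\theta)<+\infty$.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-lip}]
For $i\in\Z$, let
\[
\Lambda_i:=1+\Lambda\Big(1+\max_{h\leq i+1}|Dk_{j_h}(0)|\Big).
\]
These numbers do not depend on the schedule. Carry out Step 1 of the proof of Theorem \ref{thm-main} with $M=3\Lambda_i$ in the definition of $\ell_i$, and set
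\[
\psi(z):=3\Lambda_i\dist(z,\Z),\quad z\in I_i.
\]
This function is locally Lipschitz because the $a_i$ are integers. Step 2 is unchanged.

In Step 3, failure of uniform convergence again gives a bounded limit $(x,w,z)$ on $(-\infty,0]$ that satisfies \eqref{lin} and \eqref{lower}. Let $i$ be such that $z_*\in[a_i,a_{i+1})$. Lemma \ref{lem-sup}-$iii)$ with $\kappa=3\Lambda_i$ gives
\begin{equation}\label{fastx}
|x(t)|\leq e^L\int_{t-1}^t|x(\tau)|\,d\tau=O(e^{3\Lambda_it/2})\quad\text{as }t\to-\infty.
\end{equation}
By \eqref{bdd} and the compactness of $D_j$, there is $\delta>0$ such that
\[
x^\top f(x,k(x,z),\theta)\leq\Lambda_i|x|^2\quad\text{whenever }|x|\leq\delta,\ z\leq a_{i+1},\ \theta\in D_j.
\]
Choose $t_0\leq0$ such that the limit satisfies $|x|<\delta$ and $z<a_{i+1}$ on $(-\infty,t_0]$. On each interval $[t,t_0]$, the shifted solutions eventually satisfy the same inequalities. Passing to the limit, we get
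\[
|x(t_0)|\leq e^{\Lambda_i(t_0-t)}|x(t)|,\quad\forall t\leq t_0.
\]
By \eqref{fastx}, the right-hand side tends to zero as $t\to-\infty$. Hence $x(t_0)=0$, which contradicts \eqref{lower}. The proof ends as before.
\end{proof}

\section{Smooth regulators}\label{sec-smooth}

Differentiability at the equilibrium imposes a stronger restriction. A \emph{linear compensator} is a system $\dot\eta=F\eta+Gx$, $u=H\eta+Kx$, possibly of order zero. Its interconnection with the linearized plant has the matrix
\[
\mathcal M(\theta):=\begin{pmatrix}A(\theta)+B(\theta)K&B(\theta)H\\G&F\end{pmatrix}.
\]
We call a uniform regulator \emph{exponential} if, for all $j$ and $R$, there exist $C,\lambda>0$ such that $|x(t)|\leq Ce^{-\lambda t}|(x_0,\xi_0)|$ whenever $t\geq0$, $\theta\in\cD_j$ and $|(x_0,\xi_0)|\leq R$.

\begin{theorem}[Characterization of smooth exponential regulation]\label{thm-smooth}
Consider constant parameters. Let Assumption \ref{ass} hold, and suppose that $B(\theta)$ has rank $m$ for all $\theta\in\Theta$. The following statements are equivalent:
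\begin{itemize}
\item[$i)$] there exists an exponential uniform regulator of class $C^1$;
\item[$ii)$] there exists a smooth exponential uniform regulator;
\item[$iii)$] there exists a linear compensator such that $\mathcal M(\theta)$ is Hurwitz for all $\theta\in\Theta$.
\end{itemize}
Moreover, if there exists a uniform regulator of class $C^1$, exponential or not, then there exists a linear compensator such that no $\mathcal M(\theta)$ has an eigenvalue with positive real part.
\end{theorem}

In other words, smooth adaptation with exponential estimates can turn a local robust design into a global one, but it cannot replace local robust stabilization. Necessary conditions obtained by linearization go back to \cite{BHM86}, where smooth adaptive stabilization is shown to imply marginal linear stabilizability of each plant separately. Uniformity forces the same compensator to work for all plants.

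\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-smooth}]
It is clear that $ii)$ implies $i)$.

\vspace{2mm}
\noindent\underline{Necessity.} Let $(F,G,H,K)$ be the linearization of a $C^1$ uniform regulator at the origin, and let $\Pi(x,\xi):=x$. Fix $\theta$, and let $E$ be the spectral subspace of $\mathcal M(\theta)$ for the open right half-plane. The local unstable manifold of the origin is tangent to $E$, and solutions on it tend to the origin in backward time. By \eqref{goal}, $x=0$ on this manifold. Hence $\Pi E=\{0\}$.

If the regulator is exponential, differentiating the flow at the origin gives $|\Pi e^{\mathcal M(\theta)t}|\leq Ce^{-\lambda t}$. In that case we let $E$ be the spectral subspace for the closed right half-plane, and again $\Pi E=\{0\}$.

In both cases, $(0,\xi)\in E$ implies $(B(\theta)H\xi,F\xi)\in E$. By the rank assumption, $H\xi=0$ and $(0,F\xi)\in E$. Thus $E\subseteq\{0\}\times\mathcal N$, where $\mathcal N$ is the unobservable subspace of $(H,F)$. The compensator induced on $\R^q/\mathcal N$ does not depend on $\theta$. Its closed-loop matrix is the quotient of $\mathcal M(\theta)$ by an invariant subspace containing $E$, so it has no eigenvalue in the half-plane considered. This proves the last assertion and the implication from $i)$ to $iii)$.

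\vspace{2mm}
\noindent\underline{Sufficiency.} Assume $iii)$. Append $\eta$ to the plant state and treat $\dot\eta$ as an additional input. The extended plant satisfies Assumption \ref{ass} with the feedback laws $(k_j(x),-\eta)$. We may therefore assume that the compensator is static, $u=Kx$. By compactness, this feedback is locally exponentially stabilizing, uniformly on each $D_j$.

Consider a schedule with $b_i:=a_{i+1}-5>a_i+1$ for $i\geq1$, to be specified below. Let $k$ be smooth, with
\begin{itemize}
\item $k(x,z)=k_{j_i}(x)$ for $z\in[a_i,b_i]$, $i\geq1$;
\item $k(x,z)=Kx$ for $z$ in the set $U:=(-\infty,2/3]\cup\bigcup_{i\geq1}[b_i+1,b_i+4]$;
\end{itemize}
and with convex combinations of the two adjacent laws on the remaining intervals. Let $\chi:\R\to[0,1]$ be smooth, equal to one outside $U$, and equal to zero on $(-\infty,1/3]$ and on each $[b_i+2,b_i+3]$. With $\Gamma$ from Lemma \ref{lem-guard}, consider the smooth controller
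\[
u=k(x,z),\qquad\dot z=\chi(z)+|x|^2+\Gamma(x,z).
\]

Suppose that $\theta\in D_{j_i}$ and that $|x|\leq R_i$ when $z=a_i$. Then $|x|\leq\rho_i$ until $z=b_i$, and crossing $[a_i+1,b_i]$ takes at least $(b_i-a_i-1)/(1+\rho_i^2)$ units of time. By \eqref{expo}, the value of $|x|$ at $z=b_i$ can be made as small as desired by taking $b_i-a_i$ large. Crossing $[b_i,b_i+1]$ takes at most one unit of time. During that time a small state grows by a bounded factor, which does not depend on the schedule. After that the feedback is $Kx$. We can therefore fix $b_i-a_i$ so large that $|x|\leq1$ and $\int|x|^2dt<1$ over the period in which $z\in[b_i+1,b_i+4]$. With this choice, $\dot z=|x|^2$ on $[b_i+2,b_i+3]$, and $z$ cannot cross this interval.

Now fix $j$ and $R$. As in Step 2 of the proof of Theorem \ref{thm-main}, the solutions with $\theta\in D_j$ and $|(x_0,z_0)|\leq R$ stay in a compact set and satisfy \eqref{lin}. Let $Z$ bound the total increase of $z$. Then $\int_0^\infty|x|^2dt\leq Z$, and the total time spent with $z\notin U$ is at most $Z$. Since $z$ is monotone and its range is bounded, the times with $z\in U$ form a uniformly bounded number of intervals. We use local exponential stability on these intervals and \eqref{lin} on the others. This gives $\delta,C,\lambda>0$, depending only on $j$ and $R$, such that
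\[
|x(t_0)|\leq\delta\quad\Rightarrow\quad|x(t)|\leq Ce^{-\lambda(t-t_0)}|x(t_0)|,\quad\forall t\geq t_0.
\]
The integral bound provides such a time $t_0\leq Z/\delta^2$. Using \eqref{lin} on $[0,t_0]$, we obtain $|x(t)|\leq C'e^{-\lambda t}|x_0|$ for all $t\geq0$, with $C'$ depending only on $j$ and $R$. This proves $ii)$.
\end{proof}

\vspace{3mm}
The three regularity classes already differ for scalar linear plants.

\begin{example}[Unknown direction and unknown pole]
Consider $\dot x=x+\theta u$ with $\theta\in\{-1,1\}$. A smooth controller achieves convergence with bounded states \cite{Nu83}. For any linear compensator, the two closed-loop characteristic polynomials are monic and have the form $(s-1)P_1(s)\pm P_2(s)$. Their values at $s=1$ are opposite, so one of them has a real root in $[1,+\infty)$. By Theorem \ref{thm-smooth}, no uniform regulator is $C^1$. By Theorem \ref{thm-lip}, a locally Lipschitz one exists.

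For $\dot x=\theta x+u$ with $\theta\in\R$, no uniform regulator is locally Lipschitz, by Theorem \ref{thm-no}. Theorem \ref{thm-main} provides one for every modulus weaker than Lipschitz.
\end{example}

\section{Application to classical adaptive control problems}\label{sec-app}

\subsection{Triangular systems}

Consider the system
\begin{equation}\label{tri}
\dot x_i=b_ix_{i+1}+\varphi_i(x_1,\dots,x_i,\vartheta),\quad i=1,\dots,n,\qquad x_{n+1}:=u,
\end{equation}
where the functions $\varphi_i$ are smooth and vanish at $x=0$.

\begin{proposition}[Uniform regulation of triangular systems]\label{prop-tri}
\leavevmode
\begin{itemize}
\item[$i)$] Let $\theta=(b,\vartheta)$, where $\vartheta$ is unrestricted and the $b_i$ are only known to be non-zero. Then \eqref{tri} has a uniform regulator as in Theorem \ref{thm-main}. It handles all bounded measurable parameters such that each $b_i$ keeps a constant sign and is bounded away from zero.
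\item[$ii)$] Let $b_i=1$ and $\varphi_i=\phi_i(x_1,\dots,x_i)^\top\theta_i$, where the vectors $\theta_1,\dots,\theta_n$ are constant, independent and unrestricted. Then a locally Lipschitz uniform regulator exists if and only if $D\phi_i(0)=0$ for all $i$. In that case a smooth exponential one exists.
\end{itemize}
\end{proposition}

\begin{proof}
$i)$ The parameter set is covered by the countably many compact sets on which the signs of the $b_i$ are fixed, $1/l\leq|b_i|\leq l$ and $|\vartheta|\leq l$, for a positive integer $l$. On each of them we use robust backstepping, as in \cite{MT93}. Let $\zeta_1:=x_1$ and
\[
\zeta_{i+1}:=x_{i+1}+\sgn(b_i)\,h_i(\zeta_1,\dots,\zeta_i)\,\zeta_i,
\]
and define $u$ by $\zeta_{n+1}=0$. Then $\dot\zeta_i=-|b_i|h_i\zeta_i+b_i\zeta_{i+1}+\Delta_i$. Here $\Delta_i$ is a smooth function of $(\zeta_1,\dots,\zeta_i,\theta)$ that vanishes at $\zeta=0$ and involves only $h_1,\dots,h_{i-1}$. With $b_0\zeta_0:=0$, there is thus a smooth function $c_i(\zeta_1,\dots,\zeta_i)$ such that $|\Delta_i+b_{i-1}\zeta_{i-1}|\leq c_i|\zeta|$. The recursive choice $h_i:=l(1+nc_i^2/2)$ gives
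\[
\frac12\frac{d}{dt}|\zeta|^2\leq\sum_{i=1}^n\Big(-\frac{h_i}{l}\zeta_i^2+\frac n2c_i^2\zeta_i^2+\frac{|\zeta|^2}{2n}\Big)=-\frac12|\zeta|^2.
\]
Since $x\mapsto\zeta$ is a diffeomorphism of $\R^n$ fixing the origin, Assumption \ref{ass} holds with time-varying parameters. Theorem \ref{thm-main} applies.

$ii)$ Assumption \ref{ass} holds by the same argument. If all $D\phi_i(0)$ vanish, then the linearization is a chain of integrators for every parameter, and Theorem \ref{thm-smooth} applies.

Otherwise, pick $i$ and $\bar\theta$ such that the last non-zero entry of $\bar\theta^\top D\phi_i(0)$ equals one. Let $r\leq i$ be its position. Take $\theta_i=\nu^{i-r+1}\bar\theta$, set the other parameter vectors to zero, and let
\[
\lambda_\nu=\nu,\qquad S_\nu=\operatorname{diag}(\nu^{1-n},\dots,\nu^{-1},1).
\]
With $e_1,\dots,e_n$ the canonical basis, we have $S_\nu^{-1}B=e_n$ and
\[
A_\infty=\sum_{s<n}e_se_{s+1}^\top+e_ie_r^\top.
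\]
This matrix is block triangular. Its diagonal block with indices $r,\dots,i$ is a cyclic permutation, so $1$ is an eigenvalue. Theorem \ref{thm-no} applies.
\end{proof}

\subsection{Deadzone-adapted control}

In the absence of additive disturbances, the plant studied in \cite[Section 4]{CKW25} is
\begin{equation}\label{scalar}
\dot x=\theta x\varphi(x)+u,\qquad x,\theta\in\R,
\end{equation}
with $\varphi$ smooth. The DADS controller \cite{KK25} combines the feedback law
\begin{equation}\label{dads}
u=-\frac c2x-\frac{1+e^z}{2}\Big(\frac{1+\varphi(x)^2x^2}{2a}+c+\frac{\varphi(x)^2}{c}\Big)x,\qquad a,c>0,
\end{equation}
with a locally Lipschitz update law that freezes $z$ in a deadzone $|x|\leq r$. In \cite{CKW25}, the output $(|x|-r)^+$ is shown to converge uniformly under a restriction on $\theta$. The next result shows that some restriction is unavoidable for Lipschitz designs with a rest point when $\varphi$ does not vanish on $[0,r]$. It also shows that changing the update law alone removes both the restriction and the residual set.

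\begin{proposition}[Restrictions on the parameter]\label{prop-dads}
\leavevmode
\begin{itemize}
\item[$i)$] Let $r\geq0$ and suppose that $\varphi$ has no zero in $[0,r]$. Consider a locally Lipschitz controller \eqref{ctrl} with $g(0,\xi^*)=0$ and $k(0,\xi^*)=0$ for some $\xi^*\in\R^q$. If $\theta$ is constant and $\theta\varphi(0)$ is large enough, then the output $(|x|-r)^+$ does not converge uniformly.
\item[$ii)$] For every smooth $\varphi$, consider the feedback law \eqref{dads} and the update law \eqref{sup} with $v=|x|$, $\Gamma=0$ and $\psi$ as in \eqref{psi}. They form a uniform regulator for \eqref{scalar}, with $D_j=[-j,j]$ and time-varying parameters.
\end{itemize}
\end{proposition}

\begin{proof}
$i)$ Pick $r'>r$ such that $\varphi$ has no zero in $[0,r']$. Let $\tilde\xi:=\xi-\xi^*$, and let $L>0$ be such that the inequality in \eqref{lipc} holds for $|x|,|\tilde\xi|\leq r'$. If $\theta\varphi(0)$ is large, then $\theta\varphi\geq5L$ on $[0,r']$. While $|\tilde\xi|\leq x\leq r'$, we then have $\dot x\geq3Lx$ and $|\dot{\tilde\xi}|\leq2Lx$. A solution with $\tilde\xi(0)=0$ and $0<x(0)<r'$ thus stays in this region until $x=r'$. The time this takes tends to infinity as $x(0)\to0$.

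$ii)$ Let $|\theta|\leq j$. Young's inequality gives $x\dot x\leq aj^2-cx^2$, so $|x|\leq\max\{|x_0|,j\sqrt{a/c}\}$. Once $1+e^z\geq j$, we have $x\dot x\leq-cx^2/2$, and this persists because $z$ is non-decreasing. Lemma \ref{lem-sup}-$ii)$ bounds the further increase of $z$, and Lemma \ref{lem-sup}-$i)$ bounds $w$. These bounds are uniform on bounded sets of initial states, and they give \eqref{lin}. Step 3 of the proof of Theorem \ref{thm-main} then applies without change.
\end{proof}

\subsection{Output feedback for linear plants of unknown order}

We finally consider plants
\begin{equation}\label{lti}
\dot x=Ax+Bu,\qquad y=Cx,
\end{equation}
in which only $y$ is measured and $A$, $B$, $C$ and the dimension of $x$ are all unknown. M\aa rtensson \cite{Ma85} showed that knowing the order of a stabilizing compensator is enough for adaptive regulation. The same information is enough for a $\KL$ estimate.

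\begin{theorem}[Uniform regulation by output feedback]\label{thm-out}
Fix the dimensions of $u$ and $y$, an integer $q\geq0$, and a modulus $\omega$ weaker than Lipschitz. There exists a time-invariant controller of order $q+2$, driven by $y$ only, with the following properties.
\begin{itemize}
\item[$i)$] Its feedback law is smooth, and its update law is locally Lipschitz except for the term \eqref{psi}.
\item[$ii)$] For every plant \eqref{lti} that is stabilized by some linear output compensator of order $q$, the closed loop satisfies estimates of the form \eqref{goal}, with functions $\beta$ and $\gamma$ that depend on the plant.
\end{itemize}
\end{theorem}

\begin{proof}
Append $q$ controlled and measured integrators to the plant. This reduces the problem to plants that are stabilizable by static output feedback. Let $(K_i)_{i\geq1}$ list every rational matrix of the appropriate size infinitely often, with $|K_i|\leq i$. Here we take $a_1:=2$ and $a_{i+1}:=a_i^6$. Let $K(z)$ be smooth, equal to $K_1$ for $z\leq a_1$ and to $K_i$ on $[a_i,a_{i+1}-1]$, with convex interpolation in between. The controller is $u=K(z)y$, together with \eqref{sup} for $v=|y|$, $\Gamma=0$ and $\psi$ as in \eqref{psi}.

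Fix a plant and a rational $K_*$ such that $A_*:=A+BK_*C$ is Hurwitz. Then
\begin{equation}\label{voc}
\dot x=A_*x+B(K(z)-K_*)y.
\end{equation}
Consider initial states of norm at most $R$. The implied constants below depend only on $R$, the plant and $K_*$. As long as $z\leq a_i$, Lemma \ref{lem-sup}-$i)$ gives $w^2=O(a_i)$. By \eqref{avg}, the integral of $|y|$ over any interval of length at most one is then $O(a_i)$. Since $|K(z)|\leq i\leq a_i$, equation \eqref{voc} gives $|x|=O(a_i^2)$.

Suppose that $K_i=K_*$, that $a_i>R$, and that $z$ crosses $[a_i,a_{i+1}-1]$. During the crossing, $\dot x=A_*x$ and $|y|=O(a_i^2)$. The map $x\mapsto\int_0^1|Ce^{A_*t}x|\,dt$ is a norm on the quotient by the unobservable subspace of $(C,A_*)$. Hence $v=|y|$ satisfies \eqref{decay} with constants independent of $i$. Lemma \ref{lem-sup}-$ii)$ applies with $\rho=O(a_i^2)$ and $T=O(\ln a_i)$, and gives
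\[
a_i^6-1-a_i=O(a_i^4\ln a_i).
\]
This fails for large $i$. The solutions therefore exist on $\Rp$ and stay in a common compact set, on which \eqref{lin} holds.

If $x$ does not converge uniformly, Step 3 of the proof of Theorem \ref{thm-main} gives a bounded closed-loop solution on $(-\infty,0]$ that satisfies \eqref{lower}. By \eqref{voc} and Lemma \ref{lem-sup}-$iii)$, for every $\kappa>0$,
\[
x(t)=\int_{-\infty}^te^{A_*(t-s)}B\big(K(z(s))-K_*\big)y(s)\,ds=O(e^{\kappa t/2})\quad\text{as }t\to-\infty.
\]
This contradicts \eqref{lower}. The $\KL$ estimate follows as in that proof.
\end{proof}

\section{Conclusion and perspectives}

Under Assumption \ref{ass}, a time-invariant adaptive controller can provide exact $\KL$ estimates and bounded states for all parameter values, without excitation or parameter bounds. In general this requires giving up Lipschitz continuity, and an arbitrarily small loss in one term of the update law is enough. For plants with arbitrarily fast instabilities, a locally Lipschitz design with bounded states must instead restrict the parameters or the initial states, or accept a residual set.

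Several questions remain. Theorems \ref{thm-no} and \ref{thm-lip} leave a gap in general: we have exact criteria for Lipschitz regulators only for scalar plants with bounded input gain and for the systems of Proposition \ref{prop-tri}-$ii)$. We also do not know whether the exponential estimate in Assumption \ref{ass} can be weakened to a $\KL$ estimate while keeping an arbitrary modulus in Theorem \ref{thm-main}.

Finally, our general constructions are existence results, and their transients may be very large, as with other search-based controllers. We claim no robustness to additive disturbances or measurement noise, which can make $z$ drift. In particular, Proposition \ref{prop-dads}-$ii)$ gives up the deadzone that protects DADS against such drift.

\end{document}
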